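\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Qn}{\bar Q}
\renewcommand{\paragraph}[1]{\vspace{0.15cm}\noindent{\bf #1}.}

\title{Trading Memory and Fairness for Holding Time in\\ Loosely Self-stabilizing Congestion Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the congestion control problem of Feldmann, G\"otte and Scheideler. An unknown number of clients, at most $n$, ping a server of constant capacity $\sigma\ge3$ at random. A client changes its sending probability only when the server answers it. From any state, the system must bring the total probability close to a target, and every client to nearly its equal share, within $T$ expected rounds. We ask how long this can be maintained for $n$ clients if the server has $S$ states and no probability may exceed $q$.

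Let $T\ge Cn\ln^2n$ and $S\ge C$ for a suitable constant $C$. We show that the best holding time is $\exp(\Theta(T\varphi(qS)))$ whenever $q=O(1/n)$ or $qS\le1/\ln^2n$. Here $\varphi(y)=y\ln(e/y)$ for $y\le1$, and $\varphi(y)=1$ otherwise. In the remaining range we determine the exponent up to a factor $O(\log n)$. Our protocols store $O(\log T)$ bits per client, while the impossibility result allows any amount.

For convergence in $n\,\mathrm{polylog}(n)$ rounds this has three consequences. Polynomial holding time needs no server memory. Holding nearly equal probabilities for $2^{\Omega(n)}$ rounds needs $\log_2n\pm O(\log\log n)$ bits. If a client may exceed its share by a small additive constant, then $O(1)$ bits give holding time $2^{\Omega(n)}$.
\end{abstract}

\section{Introduction}
Suppose that many \emph{clients} share a \emph{server} that can process only a few messages per round. Each client pings the server with its own probability. The server does not know how many clients there are. Through its answers it has to steer their probabilities, so that it is well utilized and every client gets its share. Since faults may corrupt any variable, it has to succeed from every initial state.

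Feldmann, G\"otte and Scheideler~\cite{FGS} introduced this problem and gave a \emph{loosely} self-stabilizing protocol for it. Such a protocol reaches a good state quickly and then behaves well for a long but finite \emph{holding time}. Their server keeps $O(\log n)$ bits between rounds. The protocol converges in $\tilde O(p_{\min}^{-1}+n^3)$ rounds, where $p_{\min}$ is the smallest initial probability, and its holding time is polynomial.

The model is meant for servers with very little memory, so one would like to know what memory is needed for. A server that hears little traffic cannot be sure whether most clients have left or are silent by chance. It must react quickly in the first case and should not react in the second. Evidence on this question can be collected in the server's memory. It can also be collected by a client, but only as fast as that client pings, and fairness limits this rate.

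In this paper we measure what both resources are worth. Over most of the parameter range we find the logarithm of the optimal holding time up to a constant factor. There, the number of server states and the largest tolerated probability matter only through their product.

\section{Model and Definitions}
\subsection{System Model}
\paragraph{Clients and Server}
There are $n$ clients with unique identifiers. Client $v$ stores a \emph{record}, a bit string that determines its probability $p(v)$. We write $P=\sum_vp(v)$. In~\cite{FGS} the record is the binary expansion of $p(v)$. We allow other encodings, including fields that do not affect $p(v)$. Between rounds the server is in one of $S$ states, and it is \emph{stateless} if $S=1$. Working space within a round is not counted. A \emph{state} of the system consists of the server's state and all records.

\paragraph{Rounds}
We use the synchronous rounds of~\cite{FGS}.
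\begin{itemize}
\item[$(i)$] Each client $v$ independently \emph{pings} with probability $p(v)$, sending its identifier and record.
\item[$(ii)$] If at most $\sigma$ clients ping, all are \emph{accepted}. Otherwise $\sigma$ of them are accepted, chosen uniformly.
\item[$(iii)$] Using only its state, the accepted messages and fresh randomness, the server chooses its next state and new records for the accepted clients.
\end{itemize}
Clients are thus passive: they have no clocks, and a record changes only when its owner is accepted.

\paragraph{Conventions}
We fix a capacity $\sigma\ge3$, a target load $\lambda\ge1$ and an accuracy $\varepsilon\in(0,1/4]$. The letters $c$ and $C$ denote small and large positive constants that depend only on these three numbers and may change between occurrences. There are always at least $n_0$ clients, for a large such constant $n_0$. As in~\cite{FGS}, our protocols know an integer $W\ge\ln n$. An event holds \emph{w.h.p.} if it has probability $1-O(e^{-4W})$.

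\subsection{Problem Statement}
\begin{definition}[Safety]
A state is \emph{busy} if $|P-\lambda|\le\varepsilon\lambda$. For $(1+\varepsilon)\lambda/n\le q\le1/2$, it is \emph{$q$-safe} if it is busy and $(1-\varepsilon)\lambda/n\le p(v)\le q$ for all $v$.
\end{definition}
The smallest $q$ requires nearly equal probabilities, which is the original goal of~\cite{FGS}. A constant $q$ corresponds to the \emph{weak fairness} of their main theorem, which bounds the probabilities only from below.

A protocol is \emph{$(T,H)$-loosely self-stabilizing}~\cite{Sudo} if there is a set of safe states, called \emph{legitimate}, with two properties. From every state, a legitimate state is reached in at most $T$ expected rounds. From every legitimate state, the system remains safe for at least $H$ expected rounds.

\begin{definition}[Optimal Holding Time]\label{def:H}
Let $H^*(n,T,S,q)$ be the supremum of all $H$ for which a protocol with at most $S$ server states satisfies the following.
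\begin{enumerate}
\item With $n$ clients, it is $(T,H)$-loosely self-stabilizing for $q$-safety.
\item With any number of clients between $n_0$ and $n$, it reaches a busy state from every state in at most $T$ expected rounds.
\end{enumerate}
\end{definition}
The protocol may depend on $n$, $T$, $S$ and $q$. The second condition says that it knows $n$ only as an upper bound.

\subsection{Technical Contributions}
\paragraph{Shortening Silence}
If a few clients are left alone with the server, they must raise their probabilities within about $T$ rounds. The same happens in a large system if all other clients stay silent, which has probability $e^{-O(T)}$. We show that a server with few states is misled by much shorter silences. The proof erases loops from the server's trajectory between consecutive pings.

\paragraph{Finding the Fair Share Without Memory}
We compare the rounds in which a client pings alone with those in which it has exactly one partner. With suitable weights, this tells a client below its share to speed up, whatever the other clients do. No estimate of $n$ is stored at the server.

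\paragraph{Separating Convergence from Holding}
A server with memory freezes the probabilities and releases them only on strong evidence of an error. States near the decision boundary may be released at an unpredictable time. This does no harm, because w.h.p. it happens at most once during the holding time and preserves safety.

\subsection{Our Contribution}
Let $\varphi(y)=y\ln(e/y)$ for $0<y\le1$ and $\varphi(y)=1$ for $y\ge1$.

\begin{theorem}\label{thm:main}
Let $n\ge C$, $T\ge Cn\ln^2n$ and $(1+\varepsilon)\lambda/n\le q\le1/2$. Write $H^*=H^*(n,T,S,q)$.
\begin{itemize}
\item[(a)] For every $S$ we have $\ln H^*\le CT\varphi(qS)$. For $S=1$ we have $\ln H^*\le CTq$.
\item[(b)] For $S\ge C$ we have
\[\ln H^*\ge cT\min\Bigl\{\varphi(qS),\ \frac1{\ln(2+qn)}\Bigr\}.\]
For $S=1$ we have $\ln H^*\ge cT/(n\ln n)$. Both bounds are attained with records of $O(\log T)$ bits.
\end{itemize}
In particular, $\ln H^*=\Theta(T\varphi(qS))$ if $S\ge C$ and either $q=O(1/n)$ or $qS\le1/\ln^2n$.
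\end{theorem}

For nearly equal probabilities and $C\le S\le n$, the theorem reads
\[\ln H^*=\Theta\Bigl(\frac Tn\cdot S\ln\frac{2n}S\Bigr).\]
If $T=n\,\mathrm{polylog}(n)$, then holding time $2^{\Omega(n)}$ therefore needs $\log_2n-O(\log\log n)$ bits, and $\log_2n$ bits suffice.

Two of our protocols need no tuning beyond $W$. Both converge in $O(WN\ln N)$ rounds. Here $N$ is the larger of $n$ and the inverse of the smallest base rate in an initial record (see Section~\ref{sec:analysis}).
\begin{itemize}
\item A stateless server holds nearly equal probabilities for any prescribed polynomial time. For this protocol $N\le\max\{n,p_{\min}^{-1}\}$. For $W=O(\log n)$ it thus removes the server memory of~\cite{FGS} and replaces their $n^3$ by $n$.
\item A server with $O(1)$ states keeps the system busy and weakly fair for $e^{\Omega(Wn)}$ rounds, for all $n\ge C$.
\end{itemize}
Section~\ref{sec:related} discusses earlier work, Section~\ref{sec:protocol} gives the protocols, and Section~\ref{sec:analysis} proves the theorems. Calculations about a single round are in the appendix.

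\section{Related Work}\label{sec:related}
\paragraph{Congestion Control}
The model and the closest result are those of~\cite{FGS}. That paper also gives a lower bound on the convergence time, but does not relate memory to holding time. Increase and decrease rules go back to Chiu and Jain~\cite{CJ}. Convergence bounds for general networks are known when senders learn loss rates or loads~\cite{GY,MSZ}, whereas our clients see single rounds. Estimating a fair share from rates carried in the packets is the idea of core-stateless fair queueing~\cite{SSZ}, whose routers still keep aggregate estimates. Our stateless rule uses a similar truncated sum of rates.

\paragraph{Loose Stabilization}
The notion is due to Sudo et al.~\cite{Sudo}. Izumi~\cite{Izumi} proved time and space lower bounds for leader election with exponential holding time, and~\cite{GGS} gives tight state bounds for several tasks with polynomial holding time. The task closest to ours is dynamic size counting in population protocols~\cite{DE,KL,DG}. Doty and Graeber~\cite{DG} bound its holding time by $n^{2kT+1}$ if $k$ agents converge in expected time $T$. They also discuss the difficulty caused by borderline states. Like their lower bounds, ours starts from the execution of a small system inside a large one. What we add is the cost of such an execution when all clients share one finite-state server. Restarting a computation after detecting an inconsistency is standard in self-stabilization~\cite{APV}.

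\paragraph{Inference with Finite Memory}
Hellman and Cover~\cite{HC} studied hypothesis tests with $S$ states. Aldous and Shepp~\cite{AS} and O'Cinneide~\cite{OC} showed that the Erlang distribution is the least variable absorption time of a chain with a given number of states. Lemma~\ref{lem:loop} is in the same spirit, but compares all transitions of a chain, so it can be applied repeatedly in an interactive execution. Its proof uses the usual loop-erasure decomposition~\cite{LL}. Our client counters are CUSUM tests~\cite{Page}, and our drift arguments follow Hajek~\cite{Hajek}.

\section{Protocol Description}\label{sec:protocol}
We first give a stateless rule that drives the probabilities to their fair value. The core protocol alternates between running this rule and guarding its result.

\subsection{Variables and Constants}
We use the constants
\[d=\frac\varepsilon5,\quad \xi=\frac d{40},\quad \eta=\frac\xi{10},\quad \gamma=\frac\varepsilon{100},\quad \kappa=\frac{\eta e^{-2m_0}}{12},\quad \kappa'=\frac{\xi e^{-2\lambda}}4,\]
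where $m_0$ is the constant of Lemma~\ref{lem:round}. The parameters are positive integers $\tau_0,\tau_1,\tau_2,s$, a probability $\rho$ and a factor $U\in(0,\infty]$. Table~\ref{tab} lists the variables.

\begin{table}[ht]
\centering
\begin{tabular}{@{}lp{12cm}@{}}
\toprule
$x_v$ & The \emph{level} of $v$, a multiple of $1/\tau_0$ in $[-W-2,0]$.\\
$k_v$ & The number of consecutive wins of $v$.\\
$c_v^+,c_v^-$ & Counters in $\{0,\dots,2\tau_2\}$. The client is \emph{worried} if one of them is at least $\tau_2$.\\
$\mathit{tally}_v,\mathit{col}_v$ & A count of color changes, and the last color seen.\\
\midrule
server & Either \emph{free}, or \emph{locked} with a position $j\in\{0,\dots,s-1\}$ and a color bit.\\
\bottomrule
\end{tabular}
\caption{The fields of a record and the $2s+1$ server states. The stateless protocol uses only $x_v$.}\label{tab}
\end{table}

The \emph{base rate} $\theta_v$, the \emph{cap} $g_v$, the \emph{boost} $b_v$ and the \emph{odds} $o_v$ of a client are
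\[\theta_v=e^{x_v},\qquad g_v=\min\{U\theta_v,\rho^2/s\},\qquad b_v=\min\{g_v,k_v\theta_v/\tau_1\},\qquad o_v=\min\{1,\theta_v+b_v\}.\]
Its probability is $p(v)=o_v/(1+o_v)\in[o_v/2,o_v]$. In the stateless protocol $b_v=0$. We call $v$ \emph{full} if $b_v=g_v$, and \emph{clean} if $k_v=c_v^+=c_v^-=\mathit{tally}_v=0$. We write $Q=\sum_vo_v$ and $\Qn=\sum_v\theta_v$.

\subsection{The Stateless Protocol}
For each accepted client $v$, the server computes three numbers in $[-1,1]$ from the records as they were at the start of the round. If $v$ is not alone, $u$ denotes another accepted client, chosen uniformly.
\begin{center}
\begin{tabular}{@{}lccc@{}}
\toprule
accepted clients & $Z_v$ & $2\lambda Y_v^+$ & $2\lambda Y_v^-$\\
\midrule
only $v$ & $\lambda/(\lambda+2)$ & $\theta_v-\lambda e^{\xi}$ & $\lambda e^{-\xi}-\theta_v$\\
exactly two & $-\min\{2,o_v/o_u\}/(\lambda+2)$ & $\theta_u/o_u$ & $-\theta_u/o_u$\\
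at least three & $\kappa$ if $o_u>2o_v$, else $-\kappa$ & $\kappa'$ & $0$\\
\bottomrule
\end{tabular}
\end{center}
All three numbers are $0$ if $v$ is not accepted. To \emph{push} a variable by $y\in[-1,1]$ means to attempt, with probability $|y|$, one step in the direction of the sign of $y$. The step is omitted if it would leave the range of the variable. A step has size $1/\tau_0$ for a level and size $1$ for a counter.

The \emph{stateless protocol} pushes $x_v$ by $Z_v$ for every accepted $v$, and does nothing else.

\subsection{Core Protocol}
\begin{algorithm}[ht]
\caption{One round at the server}\label{alg}
\begin{algorithmic}[1]
\If{the server is free}
 \State For each accepted $v$: push $x_v$ by $Z_v$ and make $v$ clean
 \State With probability $e^{-6W}$, become locked with $j=0$ and color $0$
\ElsIf{two accepted clients have $|x_u-x_v|>4\eta$} \Comment{mismatch}
 \State Become free
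\Else
 \State If possible, pick an accepted $u$ uniformly and \emph{poll} it with probability $\theta_u/o_u$
 \State If a worried client was polled, $j\gets j+1$; if another client was polled, $j\gets\max\{j-1,0\}$
 \State If nobody was polled, $j\gets j+1$ with probability $\rho$
 \State If $j=s$, set $j\gets0$ and draw a new color uniformly \Comment{tick}
 \ForAll{accepted $v$}
  \State Push $c_v^+$ by $Y_v^+$ and $c_v^-$ by $Y_v^-$
  \If{$(x_v,v.id)$ is lexicographically largest among the accepted clients}
   \State Increment $k_v$ unless $v$ is full \Comment{win}
  \Else
   \State $k_v\gets0$
  \EndIf
  \If{$v$ is now worried and full}
   \State Increment $\mathit{tally}_v$ if $\mathit{col}_v$ differs from the server's color
  \Else
   \State $\mathit{tally}_v\gets0$
  \EndIf
  \State Set $\mathit{col}_v$ to the server's color
  \State If $\mathit{tally}_v\ge\tau_2\lceil g_v/\theta_v\rceil$, reset it to $0$ and become free after this round
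 \EndFor
\EndIf
\end{algorithmic}
\end{algorithm}

The \emph{core protocol} is Algorithm~\ref{alg}. While the server is locked, no level changes, and evidence is gathered in three stages. A client becomes worried when its own observations suggest that $\Qn$ is wrong. The server ticks when it hears mainly worried clients or silence. A worried client releases the lock after it has seen many ticks. The colors keep it from counting a tick twice, and its boost lets it count faster. A record has $O(W+\log(\tau_0\tau_1\tau_2))$ bits.

\section{Analysis}\label{sec:analysis}
Let $a=\ln(\lambda/(n-1))$, and let $N=\max\{n,\max_v1/\theta_v\}$ in the initial state. Note that $N\le e^{W+2}$ and $a>-W$.

\begin{definition}[Legitimate State]
A state is \emph{$y$-balanced} if $|x_v-a|\le y$ for all $v$. It is \emph{legitimate} if it is $d$-balanced and $\sum_vb_v\le9\gamma\lambda$.
\end{definition}
We take $n_0$ so large that $a<-1$ and $n/(n-1)\le e^\eta$, and that every $(d+2\eta)$-balanced state satisfies
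\begin{equation}\label{eq:safe}
p(v)\ge(1-\varepsilon)\lambda/n\quad\text{and}\quad\theta_v\le(1+\varepsilon/2)\lambda/n\qquad\text{for all }v.
\end{equation}
Such a state is busy if its total boost is at most $10\gamma\lambda$.

\begin{theorem}[Stateless Protocol]\label{thm:stateless}
Let $n_0\le n\le e^W$ and $\tau_0\ge CW$. The stateless protocol reaches a legitimate state in $O(\tau_0N\ln N)$ rounds, w.h.p. and in expectation. From a legitimate state, w.h.p. all probabilities stay in $[(1-\varepsilon)\lambda/n,(1+\varepsilon)\lambda/n]$ for $e^{c\tau_0}$ rounds.
\end{theorem}

In the core protocol, $\tau_0$ is a sufficiently large constant times $W$, and we assume
\begin{equation}\label{eq:par}
\tau_1,\tau_2\ge CW,\qquad s\ge C,\qquad \rho\le1/C,\qquad s/\rho\le e^W.
\end{equation}

\begin{theorem}[Core Protocol]\label{thm:core}
Assume \eqref{eq:par} and $n_0\le n\le e^W$.
\begin{itemize}
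\item[(a)] The core protocol reaches a legitimate state, w.h.p. and in expectation, in
\[O\bigl(WN\ln N+\tau_1N\ln(2+\min\{U,N\})+\tau_2(N+s/\rho)\bigr)\text{ rounds.}\]
\item[(b)] Let $g=\min\{U\lambda/n,\rho^2/s\}$, and suppose that $g\ge\varepsilon\lambda/(4n)$ and $s\ln(1/\rho)\ge C\ln(1/g)$. From a legitimate state, w.h.p. the system stays busy with $(1-\varepsilon)\lambda/n\le p(v)\le(1+\varepsilon/2)(\lambda/n+g)$ for all $v$ during $e^{c\Lambda}$ rounds, where
\[\Lambda=n\cdot\min\{\tau_1,\ \tau_2\,gs\ln(1/\rho)\}.\]
\end{itemize}
\end{theorem}
The protocol with $O(1)$ states announced above takes $U=\infty$, constant $s$ and $\rho$, and $\tau_1=\tau_2=\Theta(W)$.

Below, $r_v$ is the probability that $v$ is accepted in the current round. It is at least $p(v)/(1+P)$ by Lemma~\ref{lem:round}. Expectations about one round are conditioned on the past, and a prime marks a value after the round.

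\subsection{Convergence Time}
\subsubsection*{The Free Server}
The following lemma is proved in Appendix~\ref{app:drift}.

\begin{lemma}\label{lem:signal}
There is a constant $Q_0\ge1$ such that the following holds for all odds in $(0,1]$.
\begin{itemize}
\item[(a)] If $o_v\le e^{a-\eta}$, then $\E Z_v\ge\kappa r_v/2$.
\item[(b)] If $o_v\ge e^{a+\eta}$ and $e^{a-1/2}\le o_u\le2o_v$ for all $u$, then $\E Z_v\le-\kappa r_v/2$.
\item[(c)] If $Q\ge Q_0$, then $\sum_vo_v\E Z_v\le-\kappa D/4$, where $D=\sum_vo_vr_v\ge Q/(4n)$.
\end{itemize}
\end{lemma}

The \emph{free process} is the execution in which the server never locks. Initial boosts are arbitrary, and each disappears when its owner is first accepted. Without boosts this is the stateless protocol.

\begin{lemma}\label{lem:free}
Let $\tau_0\ge CW$. W.h.p., the free process is $2\eta$-balanced and all clients are clean in every round from $T_0=O(\tau_0N\ln N)$ to $e^{c\tau_0}$.
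\end{lemma}
\begin{proof}
Put $\delta=1/\tau_0$, $\omega=\kappa\tau_0/40$ and $t^*=e^{\omega\eta/10}$. One step changes $e^{\omega x_v}$ by a factor of at most $2$. Let $\zeta_v\in\{-1,0,1\}$ be the attempted step of $v$, so $\E\zeta_v=\E Z_v$ and $\E|\zeta_v|\le r_v$. We use the drift bound of Lemma~\ref{lem:drift} with $\beta=\kappa/20=2\delta\omega$.

Each use of Markov's inequality below fails with probability at most $e^{O(W)}t^*e^{-\omega\eta}$. Hence w.h.p. none fails, for any client and any round up to $t^*$. When a phase relies on an earlier bound, we set its potential to $0$ from the first violation of that bound.

\emph{Phase I: the load becomes constant.} Enlarge $Q_0$ to at least $160\sigma/\kappa$, and suppose $Q\ge Q_0$. We have $Q'\le Q(1+2\delta\Delta)$, where
\[\Delta=\frac1{2Q}\sum_v\bigl(o_v\zeta_v+\delta o_v|\zeta_v|+e^{-W-2}|\zeta_v|\bigr).\]
The last term pays for steps omitted at the lowest level. Steps omitted at the highest level and removed boosts only decrease $Q'$. We have $|\Delta|\le1$, $\delta\le\kappa/40$ and $e^{-W-2}\sum_v|\zeta_v|\le\sigma/n\le\kappa D/40$. With $r=D/Q\ge1/(4n)$, Lemma~\ref{lem:signal}(c) gives $\E\Delta\le-\kappa r/10$, and also $\E|\Delta|\le r$.

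So $\Phi=(Q/Q_0)^\omega$ satisfies $\E\Phi'\le(1-c/n)\Phi$ if $Q\ge Q_0$, and $\Phi'\le2$ otherwise. Initially $\Phi\le n^\omega$. After $O(\tau_0n\ln n)$ rounds we therefore have $\E\Phi=O(n)$, and $Q\le2Q_0$ from then on.

\emph{Phase II: slow clients catch up.} Let $\Phi_v=e^{\omega(a-\eta-x_v)}$. The level of $v$ makes at most one step until its boost is gone. Afterwards, Lemma~\ref{lem:signal}(a) and Lemma~\ref{lem:drift} with $\Delta=-\zeta_v/2$ give $\E\Phi_v'\le(1-cr_v)\Phi_v$ if $\Phi_v\ge1$. Otherwise $\Phi_v'\le2$. Hence $\E\Phi_v(t)\le2\Phi_v(0)+2t$, and so
\begin{equation}\label{eq:floor}
x_v(t)\ge\min\{x_v(0),a-\eta\}-\eta\qquad\text{for all }t\le t^*.
\end{equation}
After Phase~I this gives $r_v\ge c/N$. W.h.p. all clients are then accepted, and become clean, within $O(NW)$ rounds. After another $O(\tau_0N\ln N)$ rounds we have $\E\Phi_v=O(N)$, and $x_v\ge a-2\eta$ from then on.

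\emph{Phase III: fast clients slow down.} Let $\Psi=\sum_ve^{\omega(x_v-a-\eta)}$. Lemma~\ref{lem:signal}(b) applies to each $v$ with $x_v\ge a+\eta$ and $o_v\ge\max_uo_u/2$. The term of such a client contracts in expectation by a factor $1-c/n$. A term with $x_v<a+\eta$ is at most $2$ after the round. Every other term is at most $2^{-\omega}\Psi$ and at most doubles. Thus
\[\E\Psi'\le(1-c/n+2n2^{-\omega})\Psi+2n\le(1-c/(2n))\Psi+2n.\]
Since $\Psi\le n^{\omega+1}$, after $O(\tau_0n\ln n)$ rounds we have $\E\Psi=O(n^2)$, and $x_v\le a+2\eta$ from then on.
\end{proof}

\subsubsection*{The Locked Server}
The \emph{locked process} ignores all instructions to become free. It agrees with the protocol until the first such instruction, which we call an \emph{alarm}. Its levels are constant.

Call $v$ \emph{big} if $b_v\ge\gamma\theta_v$, and let $B$ be the total boost of the big clients. A round is \emph{heavy} if it starts with $B\ge2\gamma(1+\Qn)$, and \emph{light} otherwise. A light round starts with
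\begin{equation}\label{eq:light}
\textstyle\sum_vb_v\le3\gamma(1+\Qn),\qquad\text{hence}\qquad 1+Q\le2(1+\Qn)\quad\text{and}\quad r_v\ge\dfrac{o_v}{4(1+\Qn)}.
\end{equation}

\begin{lemma}\label{lem:boost}
The locked process has the following properties.
\begin{itemize}
\item[(a)] From any state and for $t\ge Cn$, at least half of the next $t$ rounds are light, except with probability $e^{-ct}$.
\item[(b)] From a legitimate state, the total boost exceeds $10\gamma\lambda$ within $t$ rounds with probability at most $te^{-c\tau_1n}$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) In a heavy round every boost is at most $\rho^2/s\le\gamma\le B/2$. So the big clients can be split into two sets with boost at least $B/4$ each. Also $1+P\le2B/\gamma$. By Lemma~\ref{lem:round}(c), two big clients are accepted with probability at least $c_1=\gamma^2/(256\sigma^2)$. One of them then loses its boost. By a Chernoff bound, the first $t/2$ heavy rounds contain at least $c_1t/4$ such losses, except with probability $e^{-ct}$.

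A client that has lost its boost needs $\gamma\tau_1$ wins to become big again, and each round has at most one win. So $t$ rounds contain at most $n+t/(\gamma\tau_1)<c_1t/4$ such losses.

(b) Here $\Qn\le2\lambda$, so a light round starts with total boost at most $9\gamma\lambda$. The total grows by at most $2\lambda/(n\tau_1)$ per round. It can therefore exceed $10\gamma\lambda$ only after $\lfloor\gamma\tau_1n/2\rfloor$ consecutive heavy rounds. Apply (a) and a union bound.
\end{proof}

The next lemma is also proved in Appendix~\ref{app:drift}.

\begin{lemma}\label{lem:test}
Let $\Delta_v^\pm$ be the attempted step of the counter $c_v^\pm$.
\begin{itemize}
\item[(a)] In a $2\eta$-balanced state with total boost at most $10\gamma\lambda$, we have $r_v\ge co_v$, and $\E\Delta_v^\pm\le-cr_v$ for both signs.
\item[(b)] Let $\Qn\ge\lambda e^{2\xi}$ and $\Delta=\Delta_v^+$, or let $\Qn\le\lambda e^{-2\xi}$ and $\Delta=\Delta_v^-$. Then $\E\Delta\ge c\,\E|\Delta|$ in every round, and $\E\Delta\ge c\theta_v/(1+\Qn)$ in light rounds.
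\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:detect}
If the locked process is not $d$-balanced, then w.h.p. an alarm occurs within
\[O\bigl(\tau_1N\ln(2+\min\{U,N\})+\tau_2(N+s/\rho)\bigr)\text{ rounds.}\]
\end{lemma}
\begin{proof}
\emph{Case 1: $|\ln(\Qn/\lambda)|<2\xi=d/20$.} We find a client $v$ such that the clients that mismatch with $v$ have total base rate at least $c$.

If some $x_v<a-d/10$, then the clients within $4\eta$ of $x_v$ have total base rate at most $\lambda e^{-d/10+5\eta}\le\Qn-c$. Otherwise all levels are at least $a-d/10$, and some $x_v>a+d$. If half of the clients had level at least $a+d-4\eta$, the AM--GM inequality would give $\Qn\ge\lambda e^{0.44d}$. So at least half of the clients mismatch with $v$, and their total base rate is at least $\lambda/3$.

By Lemma~\ref{lem:round}(c), each light round shows a mismatch with probability at least $c/N$. By Lemma~\ref{lem:boost}(a), $O(NW)$ rounds suffice w.h.p.

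\emph{Case 2: $|\ln(\Qn/\lambda)|\ge2\xi$.} Let $v$ be the client with the largest pair $(x_v,v.id)$. It wins whenever it is accepted. Since $(1+\Qn)/\theta_v\le N+n$, in light rounds \eqref{eq:light} gives
\begin{equation}\label{eq:champ}
r_v\ge\frac{\max\{\theta_v,b_v\}}{8N\theta_v}.
\end{equation}

\emph{Step 1: $v$ becomes full.} Take a block of $C\tau_1N$ rounds, and let $y=\max\{\theta_v,b_v\}$ at its start. By Lemma~\ref{lem:boost}(a), \eqref{eq:champ} and a Chernoff bound, $v$ is accepted at least $2\tau_1y/\theta_v$ times in the block, except with probability $e^{-c\tau_1}$. Its boost then grows by $2y$ or reaches $g_v$. As $g_v/\theta_v\le\min\{U,N\}$, the client is full after $O(\ln(2+\min\{U,N\}))$ blocks, and it stays full.

\emph{Step 2: frequent clients become worried.} Call $u$ \emph{frequent} if $\theta_u\ge\Qn/(100n)$. Then $\theta_u/(1+\Qn)\ge c/N$, and $v$ is frequent. Let $\Delta$ be as in Lemma~\ref{lem:test}(b) for a frequent $u$, and apply Lemma~\ref{lem:drift} to $-\Delta$ with $r_t=\E|\Delta|$. Light rounds have $r_t\ge c/N$. So over $C\tau_2N$ rounds the attempted steps sum to at least $2\tau_2$, except with probability $e^{-c\tau_2}$. The counter then reaches its maximum $2\tau_2$.

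By the last part of Lemma~\ref{lem:drift}, it falls back to $\tau_2$ within $t$ further rounds with probability at most $te^{-c\tau_2}$. We need this only for $t=O(\tau_2(N+s/\rho))=O(\tau_2e^W)$. So w.h.p. all frequent clients stay worried for the rest of the proof. We may thus analyze the process that treats them as worried forever.

\emph{Step 3: the server ticks often.} Let $K_u$ be the number of pings from clients other than $u$. Then
\begin{equation}\label{eq:poll}
\Pr[u\text{ is polled}]=\frac{\theta_u}{1+o_u}\,\E\frac1{1+K_u}.
\end{equation}
Each of $1+o_u$ and $\E[1/(1+K_u)]$ varies with $u$ by a factor of at most $2$. So a polled client is frequent with probability at least $0.96$. Hence $j$ grows by at least $0.9\rho$ in expectation in every round, counting a tick as a step to $s$. From any state, the next tick comes within $s/(0.9\rho)$ expected rounds.

\emph{Step 4: the tally fills.} Put $\nu=\lceil g_v/\theta_v\rceil$. Divide time into trials. A trial waits for a tick and then for the first acceptance of $v$ in the same or a later round. At its end, $v$ sees a color that was drawn after $\mathit{col}_v$ was last written. Colors influence nothing but the tallies, so each trial increments $\mathit{tally}_v$ with probability $1/2$, whatever happened in earlier trials. The tally is not reset before an alarm.

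By Step~3 and \eqref{eq:champ}, the rest of the current trial always contains at most $L=O(s/\rho+N/\nu)$ light rounds in expectation. So each stretch of $\lceil2L\rceil$ light rounds completes a trial with probability at least $1/2$. By Chernoff bounds, $O(\tau_2\nu L)$ light rounds bring the tally to $\tau_2\nu$ w.h.p. Finally $\nu\le1+N\rho^2/s$, so $\tau_2\nu L=O(\tau_2(N+s/\rho))$. Lemma~\ref{lem:boost}(a) converts light rounds into rounds.
\end{proof}

\begin{proof}[Proof of the convergence bounds in Theorems~\ref{thm:stateless} and~\ref{thm:core}]
For the stateless protocol use Lemma~\ref{lem:free}. In the core protocol, the length of a free period is geometric with mean $e^{6W}$ and independent of the free process. W.h.p. it lies between $T_0=O(W^2e^W)$ and $e^{7W}\le e^{c\tau_0}$. So a free server reaches a legitimate state within $T_0$ rounds.

A locked server does not change $N$. If the state is not $d$-balanced, the server becomes free by Lemma~\ref{lem:detect}. If it is $d$-balanced, then by Lemma~\ref{lem:boost}(a) there is an alarm or a light round within $O(n+W)$ rounds. Such a light round starts in a legitimate state.

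This proves the bounds w.h.p. After a failure we repeat the argument with $N=e^{W+2}$, which is valid for every state. This multiplies the bound by $O(We^W)$ and happens with probability $O(e^{-4W})$. So the bounds also hold in expectation.
\end{proof}

\subsection{Holding Time}
\begin{lemma}\label{lem:freehold}
Let $\tau_0\ge CW$. If the free process starts $d$-balanced with total boost at most $10\gamma\lambda$, then w.h.p. it is $(d+2\eta)$-balanced for $e^{c\tau_0}$ rounds.
\end{lemma}
\begin{proof}
As long as the state is $(d+\eta)$-balanced, every client has $r_v\ge c/n$, and every clean client has $r_v\le2\lambda/n$. So w.h.p. each client is accepted at least once and at most $O(W)$ times in the first $CnW$ rounds. Its level moves by $O(W)/\tau_0\le\eta$ in this time, and afterwards there are no boosts.

The lower bound on the levels follows from \eqref{eq:floor}. While the state is $(d+2\eta)$-balanced and without boosts, Lemma~\ref{lem:signal}(b) applies to every $v$ with $x_v\ge a+\eta$. Up to the first violation, $e^{\omega(x_v-a-\eta)}$ thus has expectation at most $e^{\omega d}+2t$ after $t$ more rounds. A violation by $v$ needs the value $e^{\omega(d+\eta)}$. Markov's inequality and the union bound from Lemma~\ref{lem:free} finish the proof.
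\end{proof}

\begin{lemma}\label{lem:deep}
Under the assumptions of Theorem~\ref{thm:core}(b), let the locked process start $2\eta$-balanced with all clients clean. An alarm occurs within $t$ rounds with probability at most $te^{-c\Lambda}$.
\end{lemma}
\begin{proof}
Stop the process when the total boost exceeds $10\gamma\lambda$. Lemma~\ref{lem:boost}(b) bounds the probability of this, and until then Lemma~\ref{lem:test}(a) applies. Put
\[\Lambda_2=\tau_2ngs\ln(1/\rho),\qquad M=\lfloor\tau_2gn/(8\lambda)\rfloor,\qquad \ell=\lceil\rho n\rceil,\qquad L=\lceil C\Lambda_2/g\rceil.\]
From $gn\ge\varepsilon\lambda/4$ and $gs\le\rho^2$ we get $M\ge c\tau_2$, $\Lambda_2\ge\tau_2$, $\ell\le2\rho n$ and $\tau_2\ell\ge\Lambda_2$.

There are no mismatches. Every client has $g_v\ge g/2$, so its tally threshold is at least $M+2$. There is a tick between any two increments of a tally. An alarm therefore needs a client that is worried and full during an interval with at least $M+1$ ticks. Then one of the following three events occurs. We bound each at a fixed time.

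\emph{Event 1: at least $\ell$ clients are worried after round $i$.} Counters start at $0$. So every worried client $u$ has a counter whose attempted steps over some interval $(i_u,i]$ sum to at least $\tau_2$. Fix $\ell$ clients, one counter for each, and the times $i_u$.

In a given round, let $X$ be the sum of the attempted steps of those counters whose interval has begun, and let $r$ be the sum of their $r_u$. Then $|X|\le\sigma$, $\E|X|\le r$ and $\E X\le-cr$. Each $r_u$ is at least $c/n$. By Lemma~\ref{lem:drift} for $X/\sigma$, our fixed choice succeeds with probability at most
\[\exp\Bigl(-c\tau_2\ell-\frac cn\sum_u(i-i_u)\Bigr).\]
The sum over all choices is at most $(Cn^2)^\ell e^{-c\tau_2\ell}$. As $\tau_2\ge CW$, this is $e^{-\Omega(\Lambda_2)}$.

\emph{Event 2: a given client $v$ is worried and full during $L$ given consecutive rounds.} Let $\Psi=e^{\beta c_v^+}+e^{\beta c_v^-}$ for a small constant $\beta$. While $v$ is worried, $e^{\beta\tau_2}\le\Psi\le2e^{2\beta\tau_2}$. By Lemma~\ref{lem:drift},
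\[\E\Psi'\le(1-\beta^2r_v)\Psi+2r_v\le(1-\beta^2r_v/2)\Psi,\]
where $2r_v$ accounts for a counter at $0$. While $v$ is full, $r_v\ge cg$. So the event has probability at most $2e^{\beta\tau_2}e^{-cgL}\le e^{-\Lambda_2}$.

\emph{Event 3: $L$ given consecutive rounds contain $M+1$ ticks, and fewer than $\ell$ clients are worried throughout.} By \eqref{eq:poll}, $j$ then increases with probability at most $\rho+2\lambda\ell/n\le5\lambda\rho$. If $j>0$, it decreases with probability at least $c$. Since $\rho$ is small, $\rho^{-j/2}$ is a supermartingale for $0<j<s$. Thus an excursion from $j=1$ reaches $s$ before $0$ with probability at most $\rho^{(s-1)/2}$.

Every tick but the first ends such an excursion that began within the $L$ rounds. These excursions are disjoint. A union bound over their starting rounds gives probability at most
\[\binom LM\rho^{(s-1)M/2}\le\Bigl(\frac{eL}M\,\rho^{(s-1)/2}\Bigr)^M.\]
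We have $s\ln(1/\rho)\le1/g$, so $eL/M=O(g^{-2})$. The assumption $s\ln(1/\rho)\ge C\ln(1/g)$ then gives $eL/M\le\rho^{-s/8}$. The probability is therefore at most $\rho^{sM/4}=e^{-\Omega(\Lambda_2)}$.

A union bound over $t$ times and $n$ clients completes the proof, since $\Lambda_2\ge CW$.
\end{proof}

\begin{proof}[Proof of the holding times in Theorems~\ref{thm:stateless} and~\ref{thm:core}]
For the stateless protocol use Lemma~\ref{lem:freehold} and \eqref{eq:safe}.

In the core protocol, consider $e^{c\Lambda}$ rounds from a legitimate state. They begin with a locked period, which may be empty or last throughout. In it the levels are constant, and Lemma~\ref{lem:boost}(b) bounds the total boost. If a free period follows, then w.h.p. its length is between $T_0$ and $e^{7W}$. It stays $(d+2\eta)$-balanced by Lemma~\ref{lem:freehold}, and no boost grows. By Lemma~\ref{lem:free} it ends $2\eta$-balanced with all clients clean. By Lemmas~\ref{lem:deep} and~\ref{lem:boost}(b), w.h.p. the next locked period covers all remaining rounds, with total boost at most $10\gamma\lambda$.

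So \eqref{eq:safe} holds and the system is busy throughout. Moreover $b_v\le g_v\le(1+\varepsilon/2)g$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Take $W=\lceil\ln n\rceil$. Then $N\le e^3n$ in every state with at most $n$ clients. For $S=1$, use Theorem~\ref{thm:stateless} with $\tau_0=\lfloor cT/(n\ln n)\rfloor$.

For $S\ge C$, let $c_0$ be a small constant and $g_0=\varepsilon\lambda/(4n)$. Choose
\[s=\min\Bigl\{\Bigl\lfloor\frac{S-1}2\Bigr\rfloor,\Bigl\lfloor\frac{c_0}{g_0}\Bigr\rfloor\Bigr\},\qquad g=\min\Bigl\{\frac{\varepsilon q}4,\frac{c_0}s\Bigr\},\qquad\rho=\sqrt{gs},\qquad U=\frac{gn}\lambda,\]
\[\tau_1=\Bigl\lfloor\frac{cT}{n\ln(2+qn)}\Bigr\rfloor,\qquad\tau_2=\Bigl\lfloor\frac{cT}n\Bigr\rfloor.\]
Then $g\ge g_0$, $\rho\le\sqrt{c_0}$ and $s/\rho=\rho/g\le n$. Since $s$ is large, $\ln(1/g)=2\ln(1/\rho)+\ln s$ is at most a small multiple of $s\ln(1/\rho)$. So all assumptions of Theorem~\ref{thm:core} hold.

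Part (a) of that theorem gives convergence in $T$ expected rounds for every number of clients from $n_0$ to $n$. Part (b) gives $q$-safety, because $(1+\varepsilon/2)(\lambda/n+\varepsilon q/4)\le q$. Finally $gs=\Theta(\min\{qS,1\})$, so $gs\ln(1/\rho)=\Theta(\varphi(qS))$.
\end{proof}

\subsection{Tightness}
We now consider arbitrary protocols. The following lemma limits how well $S$ states can tell a short silence from a long one.

\begin{lemma}\label{lem:loop}
Let $R$ be a nonnegative $S\times S$ matrix with row sums at most $1$, and let $G(z)=\sum_{t\ge0}z^{t+1}R^t$. If $0<z\le1-y<1$, then $G(z)\ge(zy)^SG(1-y)$ in every entry.
\end{lemma}
\begin{proof}
Take a walk from $i$ to $i'$. Cut it at its last visit to $i_0=i$, let $i_1$ be the next vertex, and repeat with the rest. This decomposes the walk uniquely into a path $i_0,\dots,i_l=i'$ without repeated vertices and, for each $k$, a closed walk at $i_k$ that avoids $i_0,\dots,i_{k-1}$. Hence
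\[G(z)_{ii'}=\sum_{\text{paths}}z^{l+1}\prod_{k=1}^lR_{i_{k-1}i_k}\prod_{k=0}^l\frac1{1-f_k(z)}.\]
Here $f_k$ is the generating function of first returns to $i_k$ that avoid $i_0,\dots,i_{k-1}$. Its coefficients $f_{k,t}$ are nonnegative and sum to at most $1$. So
\[\frac{1-f_k(z)}{1-z}=\frac{1-f_k(1)}{1-z}+\sum_{t\ge1}f_{k,t}(1+z+\dots+z^{t-1})\]
is nondecreasing on $[0,1)$. This gives $1/(1-f_k(z))\ge y/(1-f_k(1-y))$. The term of each path at $z$ is thus at least $(zy)^{l+1}$ times its term at $1-y$, and $l+1\le S$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Fix a protocol as in Definition~\ref{def:H} and any $q$-safe state with $n$ clients. Let $A$ consist of the $n_0$ clients with the smallest probabilities. In a safe state, all clients outside $A$ are silent with probability at least $e^{-2P}\ge z:=e^{-3\lambda}$.

\emph{The small system.} Run the protocol on $A$ and the server alone. Let $\chi$ be the first time at which its state, together with the unchanged records of the other clients, is not $q$-safe. When the small system is busy, the combined load is at least
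\[2(1-\varepsilon)\lambda-n_0(1+\varepsilon)\lambda/n>(1+\varepsilon)\lambda.\]
So $\Pr[\chi\le2T]\ge1/2$. Call a round \emph{active} if a client of $A$ pings, and let $\mu$ be the number of active rounds up to $\chi$. Each round up to $\chi$ is active with probability at most $n_0q$. With $m=8n_0qT$, Markov's inequality gives
\begin{equation}\label{eq:small}
\Pr[\chi\le2T\text{ and }\mu\le m]\ge1/4.
\end{equation}
The large system follows the small one while the other clients are silent. It therefore becomes unsafe within $t$ rounds with probability at least $\E[z^\chi;\chi\le t]\ge\E z^\chi-z^t$.

\emph{Shortening the silences.} If $qS>1/2$, we use $\E z^\chi\ge z^{2T}/2$. Otherwise put $y=qS$. The \emph{outline} of a run lists the states of the small system just before and just after each active round up to $\chi$. Round $\chi$ is active, since only active rounds change records.

Between active rounds the records are constant, and the server moves by a fixed stochastic matrix. Let $R$ be this matrix times the probability that $A$ is silent. The contribution of an outline to $\E z^\chi$ is a product with one factor for each active round. The factor is an entry of $G(z)$ for the current $R$, times a transition probability that does not depend on $z$. We apply Lemma~\ref{lem:loop} to every factor and sum over all outlines with at most $m$ active rounds. With \eqref{eq:small} we get
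\[\E z^\chi\ge(zy)^{Sm}\,\E[(1-y)^\chi;\mu\le m]\ge\tfrac14(zy)^{8n_0yT}e^{-4yT}.\]
In both cases $\E z^\chi\ge\psi:=e^{-CT\varphi(qS)}$. Put $t=\lceil\log_2(2/\psi)\rceil$. From every safe state, safety is lost within $t$ rounds with probability at least $\psi/2$. So the expected holding time is at most $2t/\psi=e^{O(T\varphi(qS))}$.

\emph{Stateless servers.} Let $S=1$. If $n_0q\ge(1-\varepsilon)\lambda$, the bound just proved is $e^{O(qT)}$. Otherwise let $\chi$ be the first time at which a client of the small system has probability above $q$. This happens no later than its first busy state, so \eqref{eq:small} still holds.

A stateless server keeps no trace of rounds in which $A$ is silent. The other clients thus need to be silent only in active rounds. Give each round a coin with success probability $z$, independent of the small system. While the large system is safe, we can couple it so that a success means that no client outside $A$ pings. With probability at least $z^m/4$, the event in \eqref{eq:small} occurs and the coins of all its active rounds succeed. Then the records of $A$ agree in both systems until the large one is unsafe, which happens within $2T$ rounds. The expected holding time is at most $8Tz^{-m}$. This is $e^{O(qT)}$, since $\ln T=O(T/n)$.
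\end{proof}

\section{Conclusion}
For servers with at least a constant number of states and $T\ge Cn\ln^2n$, we determined the logarithm of the optimal holding time up to a constant factor when $q=O(1/n)$ or $qS\le1/\ln^2n$. Elsewhere a factor $O(\ln(2+qn))$ remains. In our protocol it is the number of doublings that a boost needs.

Stateless servers are less well understood. Our bounds on the exponent differ by a factor $O(\log n)$ for $q=O(1/n)$, and by more for larger $q$. In particular, we do not know whether a stateless server can combine near-linear convergence with exponential holding time under weak fairness. Finally, our protocols need $\sigma\ge3$, and the bound $T\varphi(qS)$ relies on passive clients. A client with a clock could notice that a silence was short, so clocks may change the trade-off.

\appendix
\section{Tools from Probability Theory}
\begin{lemma}[Drift]\label{lem:drift}
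Let $0<\beta\le1/2$, let $\Delta_t\in[-1,1]$ be determined in round $t$, and let $r_t\ge0$ be determined before it. Suppose that, given the past, $\E|\Delta_t|\le r_t$ and $\E\Delta_t\le-2\beta r_t$. Then $\E e^{\beta\Delta_t}\le1-\beta^2r_t$. If this holds in all rounds, then for $y>0$,
\[\Pr\Bigl[\exists t:\ \sum_{i\le t}\Delta_i\ge y-\beta\sum_{i\le t}r_i\Bigr]\le e^{-\beta y}.\]
Moreover, a nonnegative counter that starts at $0$ and has attempted steps $\Delta_t$ reaches $y$ within $t$ rounds with probability at most $te^{-\beta y}$.
\end{lemma}
\begin{proof}
The first claim follows from $e^x\le1+x+x^2$ for $|x|\le1$. So $\exp(\beta\sum\Delta_i+\beta^2\sum r_i)$ is a nonnegative supermartingale, and the maximal inequality gives the second. For the third, take a union bound over the last time at which the counter was $0$.
\end{proof}

For a client $v$, let $K$ be the number of other clients that ping, and let $m=\E K$. Given $K=k$, a ping of $v$ is accepted with probability $w(k)=\min\{1,\sigma/(k+1)\}$. Put
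\[\pi=\Pr[K=0],\qquad\alpha=\E w(K),\qquad h=\E[w(K);K\ge2].\]
Thus $r_v=p(v)\alpha$.

\begin{lemma}[One Round]\label{lem:round}
There is a constant $m_0$ such that the following holds for all odds in $(0,1]$.
\begin{itemize}
\item[(a)] $\alpha\ge1/(1+m)$ and $\pi\ge\max\{e^{-Q},e^{-2m}\}$.
\item[(b)] If $m\ge m_0$, then $\pi\le e^{-m/8}$, $h\ge0.9\alpha$ and $2\lambda\,\E[w(K)/(K+1)]\le0.1\alpha$. For every $m$ we have $\pi+h\ge c\alpha$.
\item[(c)] Let two disjoint sets of clients have total probabilities $P_1$ and $P_2$. With probability at least $P_1P_2/(\sigma^2(1+P)^2)$, a client of each set is accepted.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Use $w(k)\ge1/(k+1)$ with Jensen's inequality, and $\pi=\prod_{u\ne v}(1+o_u)^{-1}$.

(b) A Chernoff bound gives $\Pr[K\le m/2]\le e^{-m/8}$. For $m\ge2$ this yields $h\ge\alpha-e^{-m/8}$ and $\E[w(K)/(K+1)]\le2\alpha/m+e^{-m/8}$. By (a), $e^{-m/8}/\alpha\to0$ as $m\to\infty$. For $m<m_0$ use $\pi\ge e^{-2m_0}$.

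(c) If $u$, $v$ and $k$ other clients ping, both are accepted with probability at least $1/(k+1)^2$. By Jensen's inequality, the expected number of accepted pairs with one client from each set is at least $P_1P_2/(1+P)^2$. There are never more than $\sigma^2$ such pairs.
\end{proof}

\section{Drift of the Levels and Counters}\label{app:drift}
We keep the notation of Lemma~\ref{lem:round}. For $u\notin J$, the probability that the other pinging clients are exactly $J\cup\{u\}$ is $o_u$ times the probability that they are exactly $J$. In particular, $u$ is the only one with probability $\pi o_u$. Since $\sigma\ge3$, the three rows that define $Z_v$ and $Y_v^\pm$ correspond to $K=0$, $K=1$ and $K\ge2$. By symmetry, the partner $u$ is uniform among the other pinging clients.

\begin{proof}[Proof of Lemma~\ref{lem:signal}]
Let $h'$ be the part of $h$ in which the partner has $o_u\le2o_v$. Then
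\begin{equation}\label{eq:Z}
\frac{\E Z_v}{p(v)}=\frac\pi{\lambda+2}\Bigl(\lambda-\sum_{u\ne v}\min\{2o_u,o_v\}\Bigr)+\kappa(h-2h').
\end{equation}

(a) The sum is at most $\lambda e^{-\eta}$, so the first term is at least $\pi\eta/6$. If $m<m_0$, this is at least $2\kappa$, and \eqref{eq:Z} is at least $\kappa$. Let $m\ge m_0$. A client $u$ contributes at most $o_u\E[w(K)/(K+1)]$ to $h'$, and the clients with $o_u\le2o_v$ other than $v$ have total odds at most $2\lambda$. So $h'\le0.1\alpha$, and \eqref{eq:Z} is at least $0.7\kappa\alpha$.

(b) Here $h'=h$. The sum is at least $\lambda e^\eta$, because $2e^{-1/2}\ge e^\eta$. So \eqref{eq:Z} is at most $-\pi\eta/3-\kappa h$. This is at most $-4\kappa$ if $m<m_0$, and at most $-0.9\kappa\alpha$ otherwise.

(c) Every client has $m\ge(Q-1)/2$. For large $Q_0$, every client thus has $h\ge0.9\alpha$ and $\pi\le0.05\kappa\alpha$. Rounds with one ping contribute at most $0.05\kappa D$, and rounds with two pings contribute at most $0$.

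Let $h_{vu}$ be the probability that at least three clients ping, $v$ is accepted, and its partner is $u$. Then $h_{vu}=h_{uv}$. In a pair with $o_u\ge o_v$, client $u$ gets $-\kappa$, and $v$ gets $+\kappa$ only if $o_v<o_u/2$. So the pair contributes at most $-\kappa h_{uv}(o_u+o_v)/3$. Since $\sum_uh_{vu}\ge0.9r_v$, all pairs together contribute at most $-0.3\kappa D$. Finally,
\[D\ge\frac{\sum_vo_v^2}{2(1+Q)}\ge\frac{Q^2}{2n(1+Q)}\ge\frac Q{4n}.\qedhere\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:test}]
The locked process ignores the mismatch rule and always executes the last branch of Algorithm~\ref{alg}. Hence
\[\E\Delta_v^+=\frac{p(v)}{2\lambda}\bigl(\pi(\Qn-\lambda e^\xi)+\kappa'h\bigr),\qquad\E\Delta_v^-=\frac{p(v)}{2\lambda}\,\pi(\lambda e^{-\xi}-\Qn).\]

(a) Here $|\ln(\Qn/\lambda)|\le3\eta=0.3\xi$ and $Q\le2\lambda$. So $r_v\ge co_v$ and $\pi\ge e^{-2\lambda}$. Both $\Qn-\lambda e^\xi$ and $\lambda e^{-\xi}-\Qn$ are at most $-\xi/2$. By the choice of $\kappa'$, both expectations are at most $-cp(v)\le-cr_v$.

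(b) We have
\[\E|\Delta_v^+|\le\frac{p(v)}{2\lambda}\bigl(\pi(2\lambda+\Qn)+\kappa'h\bigr),\qquad\E|\Delta_v^-|\le\frac{p(v)}{2\lambda}\,\pi(2\lambda+\Qn).\]
In the first case $\Qn-\lambda e^\xi\ge c(2\lambda+\Qn)$, and in the second $\lambda e^{-\xi}-\Qn\ge c(2\lambda+\Qn)$. This gives $\E\Delta\ge c\,\E|\Delta|$. In a light round, \eqref{eq:light} gives $\pi+h\ge c\alpha\ge c/(1+\Qn)$ in the first case, and $\pi\ge e^{-Q}\ge c$ in the second. Together with $p(v)\ge\theta_v/2$ this proves the last claim.
\end{proof}

\end{document}
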